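# Characterizing the pairwise Markov models of arbitrary mixed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed graph is separable if each of its missing edges corresponds to a separation. The known equivalences between pairwise and global Markov properties require separability, and we remove this requirement. For an arbitrary mixed graph, we give a separation criterion that lists exactly the consequences of the pairwise Markov property. The criterion is sound for compositional graphoids, complete for regular Gaussian distributions, and decidable in randomized polynomial time. The resulting independence models are precisely the gaussoids that satisfy two conditions on inducing vertices, so every such gaussoid is realized by a Gaussian distribution. These models are closed under marginalization and conditioning and have canonical graphs. They strictly include the models of acyclic mixed graphs. This shows that two earlier characterizations of the latter are incorrect, and we provide corrected versions.

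## 1. Introduction

A graph can specify conditional independencies in two ways. The pairwise Markov property attaches one independence to each missing edge: the two endpoints are independent given the vertices anterior to them. The global Markov property uses a separation criterion to describe many further independencies. A satisfactory Markov theory shows that the second list consists exactly of the consequences of the first.

Such a theory is available for undirected graphs, directed acyclic graphs and chain graphs [5, 10]. With bidirected edges there is an obstacle, because two non-adjacent vertices may have no separating set. Richardson and Spirtes [13] deal with it by adding edges until the graph is maximal. Lauritzen and Sadeghi [7] prove that the pairwise and global properties of maximal chain mixed graphs are equivalent for compositional graphoids. Meek and Sadeghi [9] call a graph *separable* when the obstacle is absent, and they characterize and identify the equivalence classes of these graphs.

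In all of this work, the graph is restricted or altered to suit the criterion. The restriction matters. Deleting one edge can destroy separability, and searches over partial orders may have to restore edges whose pairwise independence has just been verified [2].

We leave the graph unchanged and find the criterion that suits it. Our first main result is that the consequences of the pairwise property of *any* mixed graph are given by a criterion that we call π-separation. Each π-separation follows from the pairwise statements by the compositional graphoid axioms. Conversely, some regular Gaussian distribution satisfies these independencies and no others. Under π-separation every graph is separable, and on graphs that were already separable nothing changes. The result extends Theorem 4 of [7] and the Gaussian completeness theorems for undirected graphs [8], chain graphs [11] and maximal ancestral graphs [13].

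Our second main result describes the resulting models without assuming a graph or an order. They are the gaussoids in which every non-empty set of inducing vertices is an inducing set, and minimal separating sets respect induced arrowheads. This is an analogue of the Pearl–Paz characterization of undirected graphs [10]. It is also a representability theorem. Gaussoids need not be Gaussian [8, 16], although those of undirected graphs are [3, 8].

The new class is strictly larger than the class of models of acyclic graphs. We show that it is exactly the class described by the axioms of Sadeghi [14, Theorem 17], which were stated to characterize acyclic graphs. The separational characterization of essentially separable graphs in [9, Theorem 6.6] relies on that theorem and also fails. We give a counterexample to each and supply the missing condition.

Inducing vertices and induced arrowheads are taken from [9]. The underlying rule for excluding ancestors is older; see [4]. All proofs are in the appendices.

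## 2. Preliminaries

### 2.1. Independence models

Throughout, $V$ is finite and juxtaposition denotes union. In a statement $A\perp B\mid C$ the three sets are disjoint.

A *graphoid* is an independence model that satisfies symmetry, decomposition, weak union, contraction and intersection. It is *compositional* if $A\perp B\mid C$ and $A\perp D\mid C$ imply $A\perp BD\mid C$. A compositional graphoid is determined by its statements $i\perp j\mid C$ about single vertices. It is a *gaussoid* if it also satisfies *weak transitivity*:
$$i\perp j\mid C\ \text{ and }\ i\perp j\mid Ck\quad\Longrightarrow\quad i\perp k\mid C\ \text{ or }\ k\perp j\mid C.$$
The independence model of a regular Gaussian distribution is a gaussoid [8, 10].

For $A\subseteq V$, the *concentration graph* $M_I(A)$ of a model $I$ joins $u,v\in A$ when $u\not\perp v\mid A\setminus uv$. If $I$ is a graphoid, then every separation in $M_I(A)$ is a statement of $I$ [10].

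Two vertices are *separable* in $I$ if $i\perp j\mid C$ for some $C$. The *inducing vertices* of a statement $i\perp j\mid C$ of $I$ form the set
$$\operatorname{IV}(i,j,C)=\{k\notin ijC:\ i\not\perp j\mid Ck\}.$$
We call a set of this form an *IV set*. A set $D$ is an *inducing set* for the statement if $i\not\perp j\mid CD$.

### 2.2. Mixed graphs

A *mixed graph* has edges of the types $a-b$, $a\to b$ and $a\leftrightarrow b$, and no loops. We write $a\preceq b$, and call $a$ *anterior* to $b$, if $a=b$ or there is a walk from $a$ to $b$ in which each edge has a tail at the vertex it leaves. The set $\operatorname{Ant}(A)$ consists of the vertices anterior to some member of $A$. The set $A$ is *anterior* if $A=\operatorname{Ant}(A)$.

The equivalence classes of $\preceq$ are the *components*. A component $K$ of an anterior set $A$ is *terminal in* $A$ if $A\setminus K$ is anterior.

A simple mixed graph is *anterial* if an edge between $a$ and $b$ has a tail at $a$ exactly when $a\preceq b$. Each component of an anterial graph is connected by undirected edges.

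The *sections* of a walk are its maximal undirected subwalks, which may be single vertices. A section is a *collider section* if the walk has an arrowhead at both of its ends. A walk is *connecting given* $C$ if its collider sections meet $C$ and its other sections avoid $C$. The model $I(G)$ contains $i\perp j\mid C$ when no such walk joins $i$ and $j$. It is a gaussoid; see [7, Theorem 1] and [9, Section 2].

A *collider walk* is a walk whose internal vertices all lie on collider sections. A single edge is a collider walk. A collider walk is *primitive* if it has a collider section and each of its vertices is anterior to an endpoint. It is *self-inducing* if, in addition, its endpoints are distinct and non-adjacent.

A graph $G$ is *separable* if its non-adjacent pairs are separable in $I(G)$. It is *essentially separable* if $I(G)$ is the model of a separable graph. We use the following result.

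**Proposition 2.1** ([9, Theorems 5.1 and 5.3]). *Separable graphs, acyclic mixed graphs and separable anterial graphs induce the same family of models $I(G)$.*

### 2.3. The pairwise Markov property

A model satisfies the *pairwise property* of $G$ if
$$u\perp v\mid \operatorname{Ant}(uv)\setminus uv\qquad\text{for all non-adjacent }u,v. \tag{1}$$
This depends only on the adjacencies of $G$ and on $\preceq$. Both are unchanged if we keep one edge for each adjacent pair $a,b$ and give it a tail at $a$ exactly when $a\preceq b$. This is the Anterialize operation of [9], and its output is anterial. Hence, to treat (1) for all mixed graphs, it suffices to treat all anterial graphs.

From now on $H$ denotes an anterial graph, which need not be separable.

## 3. A separation criterion for the pairwise property

A collider walk is *clean* if none of its subwalks, including the walk itself, is primitive. For an anterior set $A$, let $M_H(A)$ be the undirected graph on $A$ that joins two distinct vertices when there is a clean collider walk between them inside $A$.

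We say that $C$ **π-separates** $i$ and $j$ if it separates them in $M_H(\operatorname{Ant}(ijC))$. Two sets are π-separated if all of their pairs are. We write $J(H)$ for the resulting model and call models of this form *pairwise models*.

**Proposition 3.1.** *We have $I(H)\subseteq J(H)$, and two vertices are separable in $J(H)$ if and only if they are non-adjacent in $H$. The following are equivalent: $J(H)=I(H)$; $H$ is separable; $H$ has no self-inducing walk.*

As an illustration, let $H_1$ have the edges
$$u\leftrightarrow k\leftrightarrow l\leftrightarrow v,\qquad k\to v,\qquad l\to u,\qquad p\leftrightarrow u,\qquad w\leftrightarrow k.$$
The first walk displayed is self-inducing, so $u$ and $v$ are inseparable in $I(H_1)$. In $J(H_1)$ we have the pairwise statement $u\perp v\mid kl$. We also have $p\perp v\mid ukl$, which is neither a pairwise statement nor a member of $I(H_1)$.

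On the other hand, $u\not\perp v\mid klw$, because the walk
$$u\leftrightarrow k\leftrightarrow w\leftrightarrow k\leftrightarrow l\leftrightarrow v$$
is clean. Thus a detour can make a walk clean, and walks cannot be replaced by paths in the definition.

## 4. Soundness and completeness

The first theorem shows that every π-separation is a consequence of (1).

**Theorem 4.1.** *If a compositional graphoid $I$ satisfies the pairwise property of $H$, then $J(H)\subseteq I$.*

Let $\mathcal N(H)$ be the set of positive definite matrices whose Gaussian distributions satisfy (1). Let $\mathcal N_0(H)$ be its connected component that contains the identity matrix.

**Theorem 4.2.** *For every anterial graph $H=(V,E)$, the set $\mathcal N(H)$ is an analytic manifold of dimension $|V|+|E|$. For almost every matrix in $\mathcal N_0(H)$, the Gaussian independence model is exactly $J(H)$.*

Together the two theorems solve the implication problem for pairwise properties.

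**Corollary 4.3.** *The following are equivalent.*

1. *$C$ π-separates $A$ and $B$ in $H$.*
2. *$A\perp B\mid C$ follows from (1) by the compositional graphoid axioms.*
3. *$A\perp B\mid C$ holds in every regular Gaussian distribution that satisfies (1).*

Whether a walk is clean cannot be read from pairs of consecutive edges, so the usual reachability algorithms do not apply. Theorem 4.2 provides a substitute.

**Proposition 4.4.** *π-separation is decidable in randomized polynomial time.*

## 5. Separational characterization of pairwise models

The *induced arrowhead graph* $H_I$ of a model $I$ joins the pairs that are inseparable in $I$. The edge between $a$ and $b$ has an arrowhead at $a$ if some IV set contains $a$ but not $b$. This is the InducedArrowheads construction of [9], applied to a model instead of a graph. The relation "every IV set containing $a$ contains $b$" is a preorder, so $H_I$ is anterial.

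Consider two properties of $I$.

- **(I1)** Every non-empty set of inducing vertices for a statement is an inducing set for that statement.
- **(I2)** Every minimal separating set for $i$ and $j$ is contained in $\operatorname{Ant}_{H_I}(ij)$.

Property (I1) says that if $C\subsetneq C'$ both separate a pair, then one can pass from $C$ to $C'$ one vertex at a time through separating sets. A related fact underlies the search for minimal d-separators in [17].

We compare these properties with the ordered stability axioms of [14]. A model is *stable for* $H$ if its inseparable pairs are the adjacent pairs of $H$, and $i\perp j\mid C$ implies both of the following.

- **(Up)** $i\perp j\mid Ck$, if $k\in\operatorname{Ant}(ij)$ or the component of $k$ meets $C$.
- **(Down)** $i\perp j\mid C\setminus k$, if $k\notin\operatorname{Ant}(ij)$ and $k$ is not strictly anterior to a vertex of $C$.

**Theorem 5.1.** *For an independence model $I$, the following are equivalent.*

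- *(a) $I$ is a gaussoid that satisfies (I1) and (I2).*
- *(b) $I$ is a gaussoid that is stable for some anterial graph.*
- *(c) $I$ is a pairwise model.*
- *(d) $I$ is the smallest compositional graphoid satisfying the pairwise property of some mixed graph.*

*When these conditions hold, $I=J(H_I)$.*

Combining this with Theorem 4.2 gives the representability result.

**Corollary 5.2.** *Every gaussoid that satisfies (I1) and (I2) is the independence model of a regular Gaussian distribution.*

The class also accommodates latent and selection variables. The *marginal* of $I$ on $V'$ consists of its statements within $V'$. The model *conditional on* $S$ has ground set $V\setminus S$, and contains $A\perp B\mid C$ when $I$ contains $A\perp B\mid CS$.

**Theorem 5.3.** *Pairwise models are closed under marginalization and conditioning.*

## 6. Representing and identifying equivalence classes

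The equivalence and representation theorems of [9, Sections 8 and 9] extend to all anterial graphs.

**Theorem 6.1.** *Two pairwise models are equal if and only if they have the same separable pairs and the same induced arrowheads. If $I=J(H)$, then every arrowhead of $H_I$ occurs in $H$. Hence $H_I$ is the unique anterial graph with pairwise model $I$ that has the fewest arrowheads.*

The next theorem shows that the equivalence class can be identified by counting edges.

**Theorem 6.2.** *Suppose that $J(H^*)$ satisfies the pairwise property of $H$. Then every adjacency of $H^*$ is an adjacency of $H$. The two graphs have the same number of edges if and only if $J(H)=J(H^*)$.*

In particular, suppose that a distribution is perfect for an essentially separable graph. Its equivalence class is then recovered by any anterial graph with the fewest edges whose pairwise property holds. The candidates need not be checked for separability or completed to maximal graphs.

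## 7. Separational characterization of essentially separable graphs

We now locate the separable graphs within the larger class.

**Theorem 7.1.** *A model $I$ is the model of a separable graph if and only if it is a gaussoid that satisfies (I1) and (I2), and $H_I$ has no self-inducing walk.*

The last condition cannot be omitted. Let $H_2$ have the edges
$$x\to k\to v,\qquad y\to l\to u,\qquad u\leftrightarrow k\leftrightarrow l\leftrightarrow v,$$
and let $I=J(H_2)$. Then $\operatorname{IV}(x,l,\emptyset)=\{k,v\}$ and $\operatorname{IV}(y,k,\emptyset)=\{l,u\}$. All arrowheads of the self-inducing walk from $u$ to $v$ are therefore induced. Since $H_I$ keeps the tails of $H_2$, the walk is self-inducing in $H_I$.

Thus $I$ is not the model of any acyclic graph, although it satisfies condition (b) of Theorem 5.1. This contradicts the sufficiency part of [14, Theorem 17], which asserts that (b) characterizes the models of acyclic graphs.

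For the model of a mixed graph, possibly cyclic, (I2) holds automatically.

**Theorem 7.2.** *For a mixed graph $G$, the model $I(G)$ is a pairwise model if and only if it satisfies (I1). The graph $G$ is essentially separable if and only if $I(G)$ satisfies (I1) and $H_{I(G)}$ has no self-inducing walk.*

So there are exactly two ways in which conditional independence can reveal feedback. The first is a failure of (I1). It occurs in the familiar graph $a\to c\rightleftarrows d\leftarrow b$ [12], where $c$ and $d$ are inducing vertices for $a\perp b$ but $a\perp b\mid cd$.

The second occurs in the graph $G_3$ with edges
$$k\rightleftarrows k',\quad x\to k,\quad x\to k',\quad k\to v,\quad y\to l\to u,\quad y\to u,\quad u\leftrightarrow k,\quad k'\leftrightarrow l\leftrightarrow v.$$
Theorem 6.6 of [9] asserts that essential separability is equivalent to the *inducing set equivalence property*. This property says that two non-empty subsets of one component, both disjoint from a given statement, are either both inducing sets for it or both not.

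**Proposition 7.3.** *The model $I(G_3)$ satisfies (I1) and the inducing set equivalence property, but $G_3$ is not essentially separable.*

## 8. Discussion

### 8.1. Interpretation

The pairwise property of every graph defines a smooth Gaussian model with one parameter for each vertex and each adjacent pair. Its independencies are now known exactly. When $H_I$ has a self-inducing walk, no acyclic system with latent and selection variables generates $I$ faithfully. Proposition 7.3 shows that a feedback system can do so. We do not claim that every pairwise model arises in this way.

### 8.2. Remaining questions

Soundness uses composition and intersection, as in [7], and completeness is proved with Gaussian distributions. We do not know whether every pairwise model has a perfect discrete distribution. We also leave open whether $\mathcal N(H)$ is always connected, and whether π-separation has a deterministic polynomial-time algorithm.

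## Appendix A. Proofs of properties of walks

For a mixed graph $G$ and an anterior set $A$, the *moral graph* $G^m(A)$ joins two distinct vertices when there is a collider walk between them inside $A$. The next lemma is the moralization criterion of [5, 13]. We include a proof because we need it for cyclic graphs.

**Lemma A.1.** *The statement $i\perp j\mid C$ holds in $I(G)$ if and only if $C$ separates $i$ and $j$ in $G^m(\operatorname{Ant}(ijC))$.*

*Proof.* Put $A=\operatorname{Ant}(ijC)$. Each vertex of a connecting walk is anterior to an endpoint or to a collider section, so the walk lies in $A$. Its vertices on non-collider sections avoid $C$, and consecutive ones are joined by collider walks. They therefore connect $i$ to $j$ in $G^m(A)$.

Conversely, take a path in $G^m(A)$ that avoids $C$, and concatenate the corresponding collider walks. This gives a walk in $A$ whose non-collider sections avoid $C$. Suppose that a collider section avoids $C$. Choose a vertex $w$ on it and a shortest anterior walk $\gamma$ from $w$ to $ijC$.

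If $\gamma$ ends in $C$, insert $\gamma$ and its reverse at $w$. If it ends at $i$ or $j$, use it to replace the part of the walk between $w$ and that endpoint. In both cases the non-collider sections still avoid $C$, and fewer collider sections avoid $C$. Repeating this produces a connecting walk. ∎

We use three simple facts without further mention.

- Both $G^m(A)$ and $M_H(A)$ increase with $A$.
- Two vertices $u,v$ are adjacent in $M_H(\operatorname{Ant}(uv))$ exactly when they are adjacent in $H$.
- Suppose that a clean collider walk starts outside a union of components and is stopped on first entering it. The result is a clean collider walk, because its last edge is not undirected.

**Lemma A.2.** *Let $K$ be terminal in $A$. If two distinct vertices of $A\setminus K$ both have neighbours in $K$ in $M_H(A)$, then they are adjacent in $M_H(A)$. Consequently, a path in $M_H(A)$ with both ends outside $K$ can be shortened to avoid $K$.*

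*Proof.* Take clean collider walks from the two vertices to $K$, and stop each on entering $K$. Their last edges have arrowheads in $K$, since $K$ is terminal. Join them by an undirected walk in $K$. The result is a collider walk with exactly one section in $K$.

A primitive subwalk cannot have this section in its interior, because $K$ is not anterior to any vertex of $A\setminus K$. Any other primitive subwalk would lie in one of the two original walks, since its end edges are not undirected. So the walk is clean. ∎

**Proof of Proposition 3.1.** The inclusion follows from $M_H(A)\subseteq H^m(A)$ and Lemma A.1. An edge is a clean collider walk, and a non-adjacent pair $u,v$ is π-separated by $\operatorname{Ant}(uv)\setminus uv$. This proves the claim about separable pairs, and shows that $J(H)=I(H)$ implies that $H$ is separable. By Lemma A.1, a separable graph has no self-inducing walk.

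Now suppose that $H$ has no self-inducing walk. We show that a shortest collider walk between two given vertices inside $A$ is clean. Suppose that it has a primitive subwalk from $p$ to $q$. The first collider section of this subwalk is not anterior to $p$, so it is anterior to $q$. Likewise, the last is anterior to $p$ and not to $q$.

Hence $p$ and $q$ are incomparable, and in particular distinct. By assumption they are adjacent, so $p\leftrightarrow q$. Replacing the subwalk by this edge gives a shorter collider walk, a contradiction. Thus $M_H(A)=H^m(A)$ for all anterior $A$, and $J(H)=I(H)$. ∎

## Appendix B. Proof of soundness

**Proof of Theorem 4.1.** We prove the following claim.

*Let $A$ be anterior. Let $X$ and $Y$ be disjoint, each a single vertex of $A$ or a terminal component of $A$. If $M_H(A)$ has no edge between them, then $X\perp Y\mid A\setminus XY$ in $I$.*

We use induction on $|A|$, and then on how many of $X,Y$ are not terminal components. Once the claim is known for a set $A$, intersection extends it to any two disjoint subsets of $A$ with no edge between them.

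Suppose first that $A=\operatorname{Ant}(XY)$. Every $x\in X$ and $y\in Y$ are then non-adjacent and satisfy $\operatorname{Ant}(xy)=A$. The claim follows from (1) and intersection.

Otherwise $A$ has a terminal component $L$ outside $\operatorname{Ant}(XY)$. Put $B=A\setminus XYL$. Induction in $A\setminus L$ gives $X\perp Y\mid B$. By Lemma A.2, one of $X,Y$, say $X$, has no neighbour in $L$.

*Case 1: $Y$ is a terminal component.* Induction in $A\setminus Y$ gives $X\perp L\mid B$. Composition then gives $X\perp YL\mid B$.

*Case 2: $Y$ is not a terminal component.* The second induction, applied to $X$ and $L$, gives $X\perp L\mid BY$. Contraction then gives $X\perp YL\mid B$.

In both cases weak union proves the claim.

It follows that $M_I(A)\subseteq M_H(A)$ for every anterior $A$. Each π-separation is therefore a separation in a concentration graph of $I$, and so belongs to $I$. ∎

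## Appendix C. Proofs related to Gaussian completeness

Write $\sigma_{ij|C}$ for a partial covariance and $P^A=(\Sigma_A)^{-1}$ for a marginal concentration matrix. For $u,v\in V$, possibly equal, define
$$\theta_{uv}(\Sigma)=P^{\operatorname{Ant}(uv)}_{uv}.$$
Then $\mathcal N(H)$ is defined by the equations $\theta_{uv}=0$ for distinct non-adjacent $u,v$. The following lemma is a form of the mixed parametrization of an exponential family [1].

**Lemma C.1.** *The map $\theta$ has an invertible differential at every positive definite matrix.*

*Proof.* Suppose that a symmetric matrix $\Delta\ne0$ is in the kernel of the differential. Choose $\Delta_{uv}\neq0$ with $A=\operatorname{Ant}(uv)$ minimal under inclusion. If $p,q\in A$ and $\Delta_{pq}\ne0$, then $\operatorname{Ant}(pq)=A$, and hence $(P^A\Delta_AP^A)_{pq}=0$. Therefore $\operatorname{tr}(\Delta_AP^A\Delta_AP^A)=0$. Since $P^A$ is positive definite, $\Delta_A=0$, a contradiction. ∎

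Thus $\mathcal N(H)$ is an analytic manifold of dimension $|V|+|E|$. We write $f\equiv0$ if an analytic function $f$ vanishes on all of $\mathcal N_0(H)$. If $f\not\equiv0$, then $f$ is non-zero almost everywhere on $\mathcal N_0(H)$.

Let $B$ be anterior, and let $H_B$ be the induced subgraph. Marginalization maps $\mathcal N_0(H)$ into $\mathcal N_0(H_B)$. Adjoining independent standard variables maps $\mathcal N_0(H_B)$ into $\mathcal N_0(H)$.

The next two lemmas handle undirected and directed edges, respectively.

Given an edge $k-z$, let $H'$ be the graph on $V\setminus k$ obtained by merging $k$ into $z$. It is anterial, and its anterior relation is the restriction of $\preceq$. Whether a collider walk is clean depends only on the sequence of components containing its sections. Hence every edge of $M_H(V)$ that avoids $k$ is an edge of $M_{H'}(V\setminus k)$.

**Lemma C.2.** *Let $k-z$ be an edge, and suppose that $k\notin ijC$ or that $k,z\in C$. If $\sigma_{ij|C}$ vanishes on $\mathcal N_0(H)$, then $\sigma_{ij|C\setminus k}$ vanishes on $\mathcal N_0(H')$.*

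*Proof.* Let $\Sigma'\in\mathcal N(H')$ be close to the identity, with coordinates $\theta'$. For $0\le\delta\le1$, form a symmetric matrix $\eta$ from $\theta'\oplus1$ by setting $\eta_{uk}=\delta\theta'_{uz}$ for each $u\notin kz$ that is not adjacent to $z$ in $H$.

By Lemma C.1, there is a Gaussian vector $Y$ with covariance near the identity and $\theta(Y)=\eta$. Its covariance depends continuously on $\eta$ and equals $\Sigma'\oplus1$ at $\delta=0$. For $\delta>0$, put
$$X_k=Y_z+\delta Y_k,\qquad X_v=Y_v\quad(v\ne k).$$
An anterior set contains both or neither of $k$ and $z$. So, for $u,v\notin kz$,
$$\theta_{uv}(X)=\eta_{uv},\qquad \theta_{uk}(X)=\eta_{uk}/\delta,\qquad \theta_{uz}(X)=\eta_{uz}-\eta_{uk}/\delta.$$

Each of these vanishes when the corresponding pair is non-adjacent in $H$. For the first and third this is immediate. For the second, either $u$ is adjacent to $z$ and $\eta_{uk}=0$, or $u$ is adjacent to neither vertex and $\theta'_{uz}=0$. Thus $\operatorname{Cov}(X)\in\mathcal N(H)$.

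Now fix $\delta$ and move $\theta'$ linearly to the identity. This joins $\operatorname{Cov}(X)$, within $\mathcal N(H)$, to a matrix whose only non-zero off-diagonal entry is at $kz$. A line segment in $\mathcal N(H)$ joins that matrix to the identity. Hence $\operatorname{Cov}(X)\in\mathcal N_0(H)$.

Under either hypothesis on $k$, we have $\sigma_{ij|C}(Y)=\sigma_{ij|C}(X)=0$. Letting $\delta\to0$ gives $\sigma_{ij|C\setminus k}(\Sigma')=0$. The conclusion follows by analyticity. ∎

**Lemma C.3.** *Let $k\to z$ be an edge with $k\notin ijC$ and $z\in\operatorname{Ant}(ijC)$. If $\sigma_{ij|C}\equiv0$, then $\sigma_{ij|Ck}\equiv0$.*

*Proof.* Let $X$ have covariance $\Sigma\in\mathcal N_0(H)$. Define a matrix $\Theta$ by $\Theta_{uv}=\theta_{uv}$ for $v\preceq u$, and $\Theta_{uv}=0$ otherwise. It is block triangular with positive definite diagonal blocks, so it is invertible.

Put $y=\Theta^{-1}e_z$. Then $y_u=0$ unless $z\preceq u$, and in particular $y_k=0$. For real $t$, define
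$$X^t=X+tX_k\,y.$$

We first show that $X^t$ satisfies (1). If an anterior set $B$ omits $z$, then $X^t_B=X_B$. If it contains $z$, then it contains $k$, and the concentration matrix of $X_B^t$ is
$$(\mathrm{Id}-te_ky_B^\top)\,P^B\,(\mathrm{Id}-ty_Be_k^\top).$$
Only row and column $k$ change. For $u\neq k$, the entry at $uk$ changes by $-t(P^By_B)_u$.

Let $u$ be non-adjacent to $k$, and suppose that $z\in B=\operatorname{Ant}(uk)$. Then $z\preceq u$, so $B=\operatorname{Ant}(u)$. Since $u\neq z$, we get $(P^By_B)_u=(\Theta y)_u=0$. Thus (1) holds, and by continuity $\operatorname{Cov}(X^t)\in\mathcal N_0(H)$ for all $t$.

Next, $y_{ijC}\not\equiv0$. To see this, take $\theta$ equal to $1$ on the diagonal and to a small negative number on every edge. The Neumann series for $\Theta^{-1}$ then gives $y_u>0$ whenever $z\preceq u$.

Suppose that $\sigma_{ij|Ck}\not\equiv0$, and choose $\Sigma$ with $\sigma_{ij|Ck}\ne0$ and $y_{ijC}\ne0$. Let $\Psi$ be the conditional covariance of $X_{V\setminus k}$ given $X_k$. The covariance of $X^t_{V\setminus k}$ is $\Psi+ww^\top$, where $w=w(0)+t\sqrt{\sigma_{kk}}\,y$. The rank-one update formula gives
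$$0=\sigma_{ij|C}(X^t)=\sigma_{ij|Ck}+\frac{\ell_i(t)\,\ell_j(t)}{1+q(t)},$$
where $\ell_a=w_a-\Psi_{aC}\Psi_C^{-1}w_C$ and $q=w_C^\top\Psi_C^{-1}w_C$.

The affine functions $\ell_i$ and $\ell_j$ therefore have no real zeros, so they are constant. Then $q$ is constant, which forces $y_C=0$. Constancy of $\ell_i$ and $\ell_j$ now gives $y_i=y_j=0$. This contradicts $y_{ijC}\ne0$. ∎

**Proof of Theorem 4.2.** By Theorem 4.1 and Lemma C.1, it remains to show that $\sigma_{ij|C}\not\equiv0$ whenever $C$ does not π-separate $i$ and $j$.

Choose a counterexample with $|V|$ minimal and, subject to this, with $R=V\setminus ijC$ as small as possible. Since independent variables can be adjoined to a smaller model, minimality gives $V=\operatorname{Ant}(ijC)$. Put $M=M_H(V)$.

*Case 1: there is a $k\in R$ such that $Ck$ separates $i$ and $j$ in $M$.* A path from $i$ to $j$ that avoids $C$ passes through $k$. Its two parts and the minimality of $R$ give $\sigma_{ik|Cj}\not\equiv0$ and $\sigma_{kj|Ci}\not\equiv0$.

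Let $Q$ be the concentration matrix of $X_{ijk}$ given $X_C$. Theorem 4.1 gives $Q_{ij}\equiv0$. Hence $\sigma_{ij|C}=Q_{ik}Q_{kj}/\det Q\not\equiv0$, a contradiction.

*Case 2: there is a $k\in R$ such that $Ck$ does not separate $i$ and $j$ in $M$.* By minimality, $\sigma_{ij|Ck}\not\equiv0$. Since $k$ is anterior to $ijC$, there is an edge $k\to z$ or $k-z$.

An edge $k\to z$ contradicts Lemma C.3. For an edge $k-z$, take a path from $i$ to $j$ in $M$ that avoids $Ck$. It is also a path in $M_{H'}(V\setminus k)$, so Lemma C.2 gives a counterexample with fewer vertices.

*Case 3: $R=\emptyset$.* There is a clean collider walk $\omega$ from $i$ to $j$. Among the counterexamples of this kind in $H$, choose one with $\omega$ shortest.

The walk is not a single edge. Otherwise a small perturbation of the identity at the entry $ij$ would lie in $\mathcal N_0(H)$ and have $\sigma_{ij|C}\neq0$. Also, the vertices of $\omega$ have anterior set $V$, by the minimality of $|V|$. Since $\omega$ is clean, $V\ne\operatorname{Ant}(ij)$. So some terminal component $K\subseteq C$ meets $\omega$.

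If $|K|>1$, then Lemma C.2, applied to an edge in $K$, gives a smaller counterexample. Let $K=\{k\}$. The initial and final parts of $\omega$ are shorter clean collider walks from $i$ and from $j$ to $k$. Thus $P^V_{ik}P^V_{kj}\not\equiv0$. Since $P^V_{ij}\equiv0$,
$$P^{V\setminus k}_{ij}=-P^V_{ik}P^V_{kj}/P^V_{kk}\not\equiv0.$$
Choose $\Sigma$ at which this is non-zero. Then $\Sigma_{V\setminus k}\oplus1$ lies in $\mathcal N_0(H)$ and has $P^V_{ij}\ne0$, a contradiction. ∎

**Proof of Proposition 4.4.** It suffices to decide whether two vertices $u,v$ that are non-adjacent in $H$ are adjacent in $M_H(A)$.

Build a graph $F$ whose vertex set $W$ consists of the components in $A$ and two new vertices $u',v'$. Its edges are as follows.

- Put $K\to L$ if $K$ is strictly anterior to $L$.
- Put $K\leftrightarrow L$ if $H$ has a bidirected edge between $K$ and $L$.
- Put $K\to u'$ if $K\subseteq\operatorname{Ant}(u)$, and $K\leftrightarrow u'$ if some edge joins $u$ to a vertex of $K$ with an arrowhead at that vertex. Treat $v'$ in the same way.

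Apart from the endpoints, the anterior relation of $F$ is that of the components of $H$. Components are connected by undirected edges, so they pass on every collider walk that enters them. A walk in $F$ can be trimmed so that $u'$ and $v'$ occur only at its ends. It follows that $u,v$ are adjacent in $M_H(A)$ exactly when $u',v'$ are adjacent in $M_F(W)$.

The graph $F$ is anterial and has no undirected edges, and its non-adjacent pairs are incomparable. For such a pair $a,b$, with $S=\operatorname{Ant}(ab)\setminus ab$, condition (1) reads
$$\sigma_{ab}=\Sigma_{aS}\Sigma_S^{-1}\Sigma_{Sb}.$$
Every entry on the right belongs to a pair with a smaller anterior set. These formulas therefore parametrize $\mathcal N(F)$ near the identity by the diagonal and edge entries, through arithmetic circuits of polynomial size.

By Theorem 4.2, we need only test whether the rational function $\sigma_{u'v'|W\setminus u'v'}$ is zero. Carrying numerators and denominators separately reduces this to a zero test for a division-free circuit. That test takes randomized polynomial time [6]. ∎

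## Appendix D. Proofs related to the characterization of pairwise models

**Lemma D.1.** *Let $I=J(H)$. If $k\in\operatorname{IV}(i,j,C)$ and $k\preceq l$, then $l\in\operatorname{IV}(i,j,C)$. Every tail of $H$ is a tail of $H_I$, and $I$ satisfies (I1) and (I2).*

*Proof.* Adding a vertex of $\operatorname{Ant}(ijC)$ to $C$ leaves the anterior set unchanged. So no such vertex is inducing. In particular $k$, and hence $l$, lies outside $\operatorname{Ant}(ijC)$.

There is a path from $i$ to $j$ that avoids $C$ in $M_H(\operatorname{Ant}(ijCk))$, and hence in $M_H(\operatorname{Ant}(ijCl))$. The component of $l$ is terminal in the latter set. By Lemma A.2 the path can be made to avoid $l$, so $l$ is inducing. The claim about tails follows, since $H$ and $H_I$ have the same adjacencies.

If $C$ π-separates $i$ and $j$, then so does $C\cap\operatorname{Ant}_H(ij)$. Together with the claim about tails, this gives (I2).

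For (I1), let $D\subseteq\operatorname{IV}(i,j,C)$ be non-empty. Choose $d\in D$ minimal for $\preceq$, with component $K$. Then $K$ is terminal in $A=\operatorname{Ant}(ijCd)$, and $D\cap A\subseteq K$. By Lemma A.2, some path from $i$ to $j$ in $M_H(A)$ avoids $C\cup K$. It avoids $CD$, so $i\not\perp j\mid CD$. ∎

**Lemma D.2.** *A gaussoid that satisfies (I1) and (I2) is stable for $H_I$.*

*Proof.* Anterior sets refer to $H_I$. By construction, an IV set that contains $k$ contains every vertex to which $k$ is anterior. Since $\operatorname{IV}(i,j,C)$ avoids $ijC$, it avoids $\operatorname{Ant}(ijC)$. This gives (Up).

Next we show, by induction on $|C|$, that for every anterior set $B$ containing $i$ and $j$,
$$i\perp j\mid C\quad\Longrightarrow\quad i\perp j\mid C\cap B. \tag{2}$$
If $C$ is a minimal separating set, this is (I2). Otherwise, start from a smaller separating subset and apply (I1) repeatedly. This gives a $d\in C$ with $i\perp j\mid C\setminus d$.

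Put $C'=(C\setminus d)\cap B$. By induction, $i\perp j\mid C'$, which proves (2) if $d\notin B$. If $d\in B$, weak transitivity gives, say, $d\perp j\mid C\setminus d$. By induction, $d\perp j\mid C'$. Composition and weak union give $i\perp j\mid C'd$, which proves (2).

Now let $k\in C$ be as in (Down), with component $K$. Then $K$ is terminal in $\operatorname{Ant}(ijC)$, so (2) gives $i\perp j\mid C\setminus K$. By (I1), some vertex of $C\cap K$ is not inducing for this statement. An IV set contains all or none of $K$, so no vertex of $K$ is inducing for it.

If $C\cap K=\{k\}$, we are done. Otherwise we can add one vertex of $(C\cap K)\setminus k$ to the conditioning set, and then add the others by (Up). ∎

**Lemma D.3.** *If a gaussoid $I$ is stable for $H$, then $I=J(H)$.*

*Proof.* We proceed in five steps.

*Step 1. If $i\perp j\mid C$ and $k\in\operatorname{Ant}(ijC)\setminus ijC$, then $i\perp j\mid Ck$.*

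Use induction on $|C|$. By (Up), we may assume that $k\notin\operatorname{Ant}(ij)$. Choose $c$ maximal for $\preceq$ in $C\setminus\operatorname{Ant}(ij)$, and put $C'=C\setminus c$. By (Down), $i\perp j\mid C'$. By weak transitivity we may assume that $c\perp j\mid C'$.

If $k\in\operatorname{Ant}(C')$, induction lets us add $k$ to both conditioning sets. Composition and weak union then finish the step.

Otherwise there is an anterior path from $k$ to $c$ that avoids $ijC'$. Let $w,w'$ be consecutive on it, and suppose that $w'\perp j\mid C'$. By (Up), $w'\perp j\mid C'w$. Since $w$ and $w'$ are inseparable, weak transitivity gives $w\perp j\mid C'$. Working back from $c$, we obtain $k\perp j\mid C'$. Hence $ick\perp j\mid C'$, and weak union applies.

*Step 2. If $i\perp j\mid C$, then $C$ separates $i$ and $j$ in $M_I(A)$, where $A=\operatorname{Ant}(ijC)$.*

Use induction on $|A\setminus ijC|$. The case $A=ijC$ is the definition of $M_I(A)$. Otherwise take $k\in A\setminus ijC$. Step 1 gives $i\perp j\mid Ck$, and weak transitivity gives, say, $k\perp j\mid C$. Composition and weak union give $k\perp j\mid Ci$.

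By induction, both $i\perp j\mid Ck$ and $k\perp j\mid Ci$ are separations in $M_I(A)$. So no path from $j$ that avoids $C$ reaches $\{i,k\}$.

*Step 3. For anterior sets $B\subseteq A$, we have $M_I(B)\subseteq M_I(A)\subseteq M_H(A)$.*

For the first inclusion, use (Down) to remove the vertices of $A\setminus B$ from a conditioning set, maximal vertices first. Non-adjacent vertices $u,v$ are separable. By Step 2 and the first inclusion, they are non-adjacent in $M_I(\operatorname{Ant}(uv))$. Thus $I$ satisfies (1), and Theorem 4.1 gives the second inclusion.

*Step 4. Let $K$ be terminal in $A$. If distinct $u,v\in A\setminus K$ both have neighbours in $K$ in $M_I(A)$, then they are adjacent in $M_I(A)$.*

Suppose not. Put $S=A\setminus Kuv$ and take $k\in K$. By (Down), $u\perp v\mid Sk$ and $u\perp v\mid S$. Weak transitivity gives, say, $u\perp k\mid S$. By composition and weak union, $u\perp k\mid Sv$.

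By Step 2, $Sv$ separates $u$ from $k$ in $M_I(A)$. But $K$ is connected in $M_I(A)$ and contains a neighbour of $u$. This is a contradiction.

*Step 5. For every anterior $A$, we have $M_H(A)\subseteq M_I(A)$.*

Use induction on the length of a clean collider walk from $u$ to $v$ in $A$. A single edge joins inseparable vertices. For a longer walk, let $B$ be the anterior set of its vertices. Since the walk is clean, $B$ has a terminal component $K$ outside $\operatorname{Ant}(uv)$, and $K$ meets the walk.

By induction, the initial and final parts of the walk give $u$ and $v$ neighbours in $K$ in $M_I(B)$. By Step 4 they are adjacent in $M_I(B)$, and by Step 3 in $M_I(A)$.

Thus $M_I(A)=M_H(A)$ for every anterior $A$. Step 2 gives $I\subseteq J(H)$, and Theorem 4.1 gives the reverse inclusion. ∎

**Proof of Theorem 5.1.** Lemmas D.2 and D.3 give (a)⇒(b)⇒(c), and show that (a) implies $I=J(H_I)$. By Theorem 4.2, every pairwise model is a gaussoid, so Lemma D.1 gives (c)⇒(a). Finally, $J(H)$ is a compositional graphoid that satisfies (1), and by Theorem 4.1 it is the smallest one. With Section 2.3, this gives (c)⇔(d). ∎

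**Proof of Theorem 5.3.** Let $I'$ be a marginal or conditional model of $I=J(H)$. It inherits the gaussoid axioms and (I1), so we need only verify (I2). By Lemma D.1, if $a$ and $b$ are inseparable in $I'$ and $a\preceq b$ in $H$, then their edge in $H_{I'}$ has a tail at $a$. Let $k$ belong to a minimal separating set $C$ for $i$ and $j$ in $I'$.

*Marginalization to $V'$.* There is an anterior path in $H$ from $k$ to $i$ or $j$. Let $a,b$ be successive members of $V'$ on it. The part between them lies in $\operatorname{Ant}(b)$ and has no internal vertex in $V'$. So $a$ and $b$ are inseparable in $I'$. Hence $k$ is anterior to $i$ or $j$ in $H_{I'}$.

*Conditioning on $S$.* Put $A=\operatorname{Ant}_H(ijS)$ and $B=\operatorname{Ant}_H(S)$. Minimality gives $C\subseteq A$. Every vertex of $A\setminus B$ is anterior to $i$ or $j$ in $H$, and therefore in $H_{I'}$. So we may assume that $k\in B$.

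By minimality, $M_H(A)$ has a path from $k$ to $i$ that avoids $S$. Follow the corresponding clean collider walks. Stop at the first vertex outside $B$, or at $i$ if there is none. Each resulting piece lies in $B$, except possibly for its last vertex, so its endpoints are inseparable in $I'$.

No IV set of $I'$ meets $B$. These pieces therefore give an anterior walk in $H_{I'}$ from $k$ to $i$ or to a vertex of $A\setminus B$. This proves (I2). ∎

**Proof of Theorem 6.1.** The first claim follows from $I=J(H_I)$. The remaining claims follow from Lemma D.1. ∎

**Proof of Theorem 6.2.** Theorem 4.1 gives $J(H)\subseteq J(H^*)$. Proposition 3.1 then gives the claim about adjacencies, and shows that equal models have equally many edges.

By Theorem 4.1 again, $\mathcal N_0(H^*)\subseteq\mathcal N_0(H)$. If the numbers of edges agree, these manifolds have the same dimension, so the first is open in the second. By Theorem 4.2, some matrix then has an independence model equal to both $J(H^*)$ and $J(H)$. ∎

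## Appendix E. Proofs related to essentially separable graphs

**Proof of Theorem 7.1.** If the conditions hold, then $I=J(H_I)=I(H_I)$ and $H_I$ is separable, by Theorem 5.1 and Proposition 3.1.

Conversely, by Proposition 2.1, let $I=I(F)$ with $F$ separable and anterial. Then $I=J(F)$, so $I$ is a gaussoid that satisfies (I1) and (I2). Put $H=H_I$, so that $I=J(H)$. By Lemma D.1, every anterior set of $H$ is anterior in $F$.

In each component $K$ of $H$, choose a component $\tau(K)$ of $F$ to which no other vertex of $K$ is anterior in $F$. We show that each edge of $H$ into $K$ corresponds to a collider walk of $F$ into $\tau(K)$. A similar property of source vertices appears for directed acyclic graphs in [15].

First let an edge of $H$ join $u$ to a vertex of $K$, with an arrowhead at that vertex. Put $B=\operatorname{Ant}_H(uK)\setminus K$, which is anterior, and take $r\in\tau(K)$. This edge and an undirected path in $K$ show that $u\not\perp r\mid B\setminus u$ in $J(H)$.

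In $F$, the anterior set of this statement is $B\cup\tau(K)$. By Lemma A.1, that set contains a collider walk of $F$ from $u$ to $\tau(K)$. If we stop the walk on first entering $\tau(K)$, it ends with an arrowhead, because $\tau(K)$ is terminal.

Next let $H$ have a bidirected edge between components $K$ and $L$. Put $B=\operatorname{Ant}_H(KL)\setminus KL$. Any $r\in\tau(K)$ and $r'\in\tau(L)$ satisfy $r\not\perp r'\mid B$ in $J(H)$. In $F$, the anterior set of this statement is $B\cup\tau(K)\cup\tau(L)$, in which both $\tau(K)$ and $\tau(L)$ are terminal. By Lemma A.1, there is a collider walk of $F$ between them in that set. Trimmed to meet them only at its ends, it has arrowheads at both ends.

Now suppose that $H$ has a self-inducing walk from $u$ to $v$, and put $A=\operatorname{Ant}_H(uv)$. Apply the first construction to its two end edges and the second to its other bidirected edges. Join the resulting walks by undirected walks inside the sets $\tau(K)$.

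This gives a collider walk of $F$ from $u$ to $v$ inside $A$. Hence $u\not\perp v\mid A\setminus uv$, which contradicts the pairwise property of $H$. ∎

**Proof of Theorem 7.2.** By Theorems 5.1 and 7.1, it suffices to show that $I=I(G)$ satisfies (I2).

Let $k\in\operatorname{IV}(i,j,C)$, and let $k\preceq l$ in $G$. By Lemma A.1, $k\notin\operatorname{Ant}_G(ijC)$, so an anterior walk from $k$ to $l$ avoids $ijC$. By composition and weak union, $k$ is dependent on each of $i$ and $j$ given $C$. Appending the anterior walk to the two connecting walks shows the same for $l$. By weak transitivity, $l\in\operatorname{IV}(i,j,C)$.

Adjacent vertices of $G$ are inseparable. Therefore $\operatorname{Ant}_G(ij)\subseteq\operatorname{Ant}_{H_I}(ij)$. By Lemma A.1, every minimal separating set for $i$ and $j$ lies in $\operatorname{Ant}_G(ij)$. ∎

**Proof of Proposition 7.3.** The graph has no undirected edges. Its moral graph on an anterior set is therefore obtained by making each bidirected-connected piece of that set, together with its parents, complete.

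The only component with more than one vertex is $K=\{k,k'\}$. It is terminal in four anterior sets, namely $Kx$, $Kxy$, $Kxyl$ and $Kxylu$. In the first two, its only outside neighbour is $x$. In the last two, the moral graph is complete. The neighbours of a terminal single vertex are always pairwise adjacent.

So the conclusion of Lemma A.2 holds for the moral graphs of $G_3$, and the proof of (I1) in Lemma D.1 applies.

Now let $i\perp j\mid C$. If $K\subseteq\operatorname{Ant}(ijC)$, then no subset of $K\setminus ijC$ is an inducing set. Otherwise $K$ is terminal in $\operatorname{Ant}(ijCK)$, and paths from $i$ to $j$ can be shortened to avoid $K$. Conditioning on any non-empty subset of $K$ then has the same effect as conditioning on $K$. This proves the inducing set equivalence property.

Finally, the moral graphs give
$$u\perp v\mid xykk'l,\qquad \operatorname{IV}(x,l,\emptyset)=\{k,k',v\},\qquad \operatorname{IV}(y,k,\emptyset)=\{l,u\}.$$
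The vertices $k$ and $l$ are inseparable, because of the primitive walk $k\to k'\leftrightarrow l$. Hence $H_{I(G_3)}$ contains the walk $u\leftrightarrow k\leftrightarrow l\leftrightarrow v$, with $u$ and $v$ non-adjacent.

By the proof of Theorem 7.2, $k$ is anterior to $v$ and $l$ is anterior to $u$ in that graph. The walk is therefore self-inducing, and $G_3$ is not essentially separable. ∎
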